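\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\tk}{\tilde\kappa}

\begin{document}

\title{A Power Threshold for Recovering the XPM Induced Phase from a
Weak Pilot in a Lumped Fiber Model with Infinitely Many WDM Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds are derived on how much of the phase accumulated through
cross-phase modulation (XPM) can be estimated from a pilot tone, which
shows that phase only in noise and only modulo $2\pi$. We use a lumped
Gaussian model with rigid walk-off and infinitely many interfering
channels. In this model the phase accumulated over a time $T$ has
variance $2\kappa\log T+O(1)$, where $\kappa$ is proportional to the
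square of the interfering power. For $\kappa<1$ we show that, at every
signal to noise ratio (SNR), the asymptotic fraction of this variance
that can be recovered is at least
$\pi\kappa(1+\cos\pi\kappa)/(\pi\kappa+\sin\pi\kappa)$. For $\kappa>1$
and sufficiently low SNR, the recoverable variance stays bounded as
$T$ grows. The threshold for weak pilots is therefore exactly
$\kappa=1$. For $\kappa>2$ the recoverable variance stays bounded at
every finite SNR. The case $\kappa=1$, and the case of high SNR with
$1<\kappa\le2$, are left open.
\end{abstract}

\section{Introduction}
In a wavelength division multiplexed (WDM) fiber, the intensity of
every channel rotates the phase of every other channel. Mitra and
Stark~\cite{Mitra} described this cross-phase modulation (XPM) by a
Gaussian random potential, and Kakavand~\cite{Kakavand} lumped the
potential into one Gaussian phase at the end of the fiber. With $N$
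channels of power $P$, the variance of that phase is proportional to
$P^2\sum_{n\le N/2}1/n$, which diverges with $N$. In~\cite{Kakavand}
the entropy of this real valued phase is inserted into a high SNR
formula of Lapidoth~\cite{Lapidoth}, and the resulting expression tends
to zero as $N$ grows. Lapidoth's formula concerns a phase on the
circle, whose entropy is at most $\log2\pi$, so we shall not use that
bound. The step does raise a question. How much of the divergent, real
valued phase can a receiver see, when it observes only a noisy version
of the phase modulo $2\pi$?

The answer depends on the time correlation of the phase, whose value to
a receiver was shown by Dar et al.~\cite{Dar}. Samples of the phase are
taken to be independent in~\cite{Kakavand}, but the walk-off that
produces the harmonic sum also gives the phase a $1/f$ spectrum. In
this paper we keep that correlation, let $N\to\infty$, and find a
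critical power. Below it, an arbitrarily weak pilot recovers an
explicit positive fraction of the variance of the accumulated phase.
Above it, a sufficiently weak pilot recovers only a bounded amount of
this variance. Above $\sqrt2$ times the critical power, the same is
true of a pilot of any strength. These are statements about estimation,
and we make no claim about capacity.

The closest rigorous work is that of Garban and
Sep\'ulveda~\cite{GS}. They show that a two dimensional lattice free
field can be reconstructed from its values modulo $2\pi$ at small
variance, and that at large variance a positive fraction of the
variance cannot be. They do not locate a threshold or show that the
whole fraction is lost. Aru and Junnila~\cite{AJ} reconstruct a
log-correlated field from its renormalized complex exponential in
dimension two and higher, by a method that does not reach dimension
one. Garban~\cite{Garban} proves at high temperature that the integer
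constraint is invisible on large scales in the discrete Gaussian chain,
a related model without random observations. The location of our
threshold is suggested by the work of Garratt et al.~\cite{GWA}, whose
perturbative replica calculation predicts that weak measurements of a
Luttinger liquid become irrelevant for $K>1/2$. Here $\kappa$ plays the
role of $2K$. See~\cite{KMV} for phase slips in that setting. As far as
we know, the threshold has not been proved before, and the explicit
fraction and the bound at every SNR are new.

Section~\ref{sec:prop} derives the law of the XPM phase.
Section~\ref{sec:model} defines the channel and states the result.
Section~\ref{sec:simple} compares the channel with a simpler one, and
section~\ref{sec:bounds} proves the three bounds. Two lemmas are proved
in the appendix.

\section{Signal Propagation and the XPM Phase}\label{sec:prop}
In this section we derive the model. The approximations made here are
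modeling assumptions, and no approximation is made afterwards.

Consider a lossless fiber of length $L$, with Kerr coefficient
$\gamma$, dispersion $\beta_2$ and channel spacing $\delta\nu$. The
central channel sees the potential $2\gamma\sum_{l\ne0}|x_l(z,t)|^2$.
As in~\cite{Kakavand}, we discard its mean, take it to be Gaussian, and
lump its integral over $z$ into a phase. We treat the intensity
fluctuations of the channels as independent white noises of density
$P^2/\delta\nu$ which travel without changing shape. Over the fiber,
channel $l$ slides past the central channel by $|l|$ times
$2\pi|\beta_2|\delta\nu L$, and we take the latter as the unit of time.
Each channel thus contributes a moving average of white noise. Merging
the channels $n$ and $-n$, the phase has the law of
\begin{equation}
U_N(t)=\sqrt\kappa\sum_{n=1}^{N/2}\frac{B_n(t+n)-B_n(t)}{n},\qquad
\kappa=\frac{4\gamma^2P^2L}{\pi|\beta_2|(\delta\nu)^2},
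\label{eqn:UN}
\end{equation}
where the $B_n$ are independent Brownian motions. Its variance is
$\kappa\sum_{n\le N/2}1/n$, which is the harmonic sum
of~\cite{Kakavand}. Equation~(\ref{eqn:UN}) is a discrete form of the
cone construction of log-correlated fields~\cite{BM}.

As $N\to\infty$, $U_N(t)-U_N(0)$ converges to a centered Gaussian
process $U$ with stationary increments, $U(0)=0$, and
\begin{equation}
V(t)=E\,U(t)^2=2\kappa\sum_{n\ge1}\frac{\min(|t|,n)}{n^2}
=\int|e^{i\omega t}-1|^2S(\omega)\frac{d\omega}{2\pi}.
\label{eqn:V}
\end{equation}
Writing $\langle\omega\rangle$ for the distance from $\omega$ to
$2\pi\mathbb Z$, we have
\begin{equation}
S(\omega)=\kappa\sum_{n\ge1}\frac{4\sin^2(n\omega/2)}{n^2\omega^2}
=\kappa\,\frac{\langle\omega\rangle(2\pi-\langle\omega\rangle)}
{2\omega^2}.
\label{eqn:S}
\end{equation}
Hence $S(\omega)\sim\pi\kappa/|\omega|$ at the origin, and
$V(t)-2\kappa\log|t|$ has a finite limit as $|t|\to\infty$. On a window
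of length $T$, each term $n>T$ of Equation~(\ref{eqn:UN}) contains a
constant of variance $\kappa(n-T)/n^2$ which is independent of the
increments in the window. These variances sum to infinity, so $U_N(0)$
modulo $2\pi$ becomes uniform and independent of $U$.

\section{Channel Model}\label{sec:model}
In this section we define the recoverable phase, state our result, and
express the problem in the frequency domain.

\subsection{The Recoverable Phase}
The transmitter sends a constant pilot, and the receiver observes
\begin{equation}
dY(t)=\sqrt\rho\,X(t)\,dt+dW(t),\qquad X(t)=e^{i(\Theta+U(t))},
\qquad t\in\R.
\label{eqn:channel}
\end{equation}
Here $\rho\in(0,\infty)$ is the SNR, $\Theta$ is uniform on $[0,2\pi)$,
and $dW$ is circular complex white Gaussian noise with $E|dW|^2=dt$.
The three objects $\Theta$, $U$ and $W$ are independent. Let
$\|\cdot\|$ be the $L^2$ norm of a random variable and
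$\Pi=E[\,\cdot\mid Y]$ the conditional expectation given the output on
the whole line. The recoverable variance of the accumulated phase is
\[
F(T)=\|\Pi U(T)\|^2,
\]
so that the minimum mean square error in estimating $U(T)$ is
$V(T)-F(T)$.

\begin{theorem}\label{thm:main}
For the channel given by Equations~(\ref{eqn:V})
and~(\ref{eqn:channel}) the following hold.
\begin{itemize}
\item[(a)] If $0<\kappa<1$, then for every $\rho\in(0,\infty)$,
\[
\liminf_{T\to\infty}\frac{F(T)}{V(T)}\ \ge\ m_*(\kappa)
=\frac{\pi\kappa\,(1+\cos\pi\kappa)}{\pi\kappa+\sin\pi\kappa}>0 .
\]
\item[(b)] If $\kappa>1$, there is $\rho_0(\kappa)>0$ such that
$\sup_TF(T)<\infty$ for every $\rho\le\rho_0(\kappa)$.
\item[(c)] If $\kappa>2$, then $\sup_TF(T)<\infty$ for every
$\rho\in(0,\infty)$.
\end{itemize}
\end{theorem}

The function $m_*$ tends to $1$ as $\kappa\to0$ and behaves as
$\frac{\pi^2}{2}(1-\kappa)^2$ as $\kappa\to1$. The proof of
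Theorem~\ref{thm:main} occupies the rest of the paper. The letters $C$
and $c$ denote positive constants which may change from line to line.

\subsection{The Recoverable Spectrum}
This subsection uses only that $S$ is even and positive almost
everywhere. The joint law of $X$, $dW$ and the increments of $U$ is
invariant under time shifts. The shifts therefore act on $L^2$ as a
unitary group $\tau_x$ which commutes with $\Pi$. Let $Q_I$ be its
spectral projection on a set $I$ of frequencies. If $G\in L^2$ has an
integrable autocorrelation, then
\[
\|Q_IG\|^2=\int_IS_G\,\frac{d\omega}{2\pi},\qquad
S_G(\omega)=\int E[\overline G\,\tau_xG]\,e^{-i\omega x}dx.
\]

Let $\mathcal H$ be the closed complex span of the increments of $U$.
There is an isometry $f\mapsto U[f]$ from $L^2(S\,d\omega/2\pi)$ onto
$\mathcal H$ which sends $e^{i\omega t}-e^{i\omega s}$ to $U(t)-U(s)$,
and under which $\tau_x$ is multiplication by $e^{i\omega x}$. The
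compression of $\Pi$ to $\mathcal H$ commutes with all these
multiplications and with complex conjugation of random variables. It is
therefore multiplication by an even function $m(\omega)\in[0,1]$, the
recoverable fraction at frequency $\omega$:
\begin{equation}
\|\Pi U[f]\|^2=\int|f|^2mS\,\frac{d\omega}{2\pi},\qquad
F(T)=\int|e^{i\omega T}-1|^2mS\,\frac{d\omega}{2\pi}.
\label{eqn:m}
\end{equation}

\begin{lemma}\label{lemma:coh}
Let $G\in L^2$ be a function of $Y$, and let $G_1$ be its orthogonal
projection on $\mathcal H$. If both have integrable autocorrelations,
then $S_{G_1}\le m\,S_G$ almost everywhere.
\end{lemma}
\begin{proof}
Since $\Pi Q_IG=Q_IG$, we have
$\|Q_IG_1\|^2=\langle Q_IG,Q_IG_1\rangle
=\langle Q_IG,\Pi Q_IG_1\rangle$. The Cauchy--Schwarz inequality gives
$(\int_IS_{G_1})^2\le\int_IS_G\int_ImS_{G_1}$. Now shrink the interval
$I$ to a Lebesgue point.
\end{proof}

\section{Simplified Channel Model}\label{sec:simple}
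In this section we reduce the upper bounds to a channel whose phase is
a local average of an exactly scale invariant field. Fix
$0<\tk<\kappa$ and a positive integer $\Delta$, let $\chi$ be the
uniform density on $[-\Delta,\Delta]$, and put
\begin{equation}
\tilde S(\omega)=\frac{\pi\tk}{|\omega|}\,\hat\chi(\omega)^2,\qquad
\hat\chi(\omega)=\frac{\sin\Delta\omega}{\Delta\omega}.
\label{eqn:Stilde}
\end{equation}
The simplified channel is Equation~(\ref{eqn:channel}), at the same
$\rho$, with a phase $\tilde U$ of spectral density $\tilde S$. Its
recoverable fraction is denoted by $\tilde m$.

\begin{lemma}\label{lemma:compare}
Let $\Delta$ be large enough, depending only on $\kappa$ and $\tk$. If
for some $\delta>0$ and all small $\omega>0$
\begin{equation}
\frac1\omega\int_\omega^{2\omega}\tilde m(\xi)\,d\xi\le C\omega^\delta,
\label{eqn:goal}
\end{equation}
then $\sup_TF(T)<\infty$ for the original channel.
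\end{lemma}
\begin{proof}
Put $x=\langle\omega\rangle\le\min(\pi,|\omega|)$. As $\Delta$ is an
integer,
\[
\frac{\tilde S(\omega)}{S(\omega)}\le\frac{\tk}{\kappa}\,
\frac{2\pi}{2\pi-x}\Big(\frac{\sin\Delta x}{\Delta x}\Big)^2 .
\]
This is at most $1/2$ for $x\ge2/\Delta$, and at most $1$ for
$x\le2/\Delta$ when $\Delta$ is large. So we may write
$U=\tilde U+U'$ with independent Gaussian summands. Then
$d\tilde Y=e^{-iU'}dY$ is the output of the simplified channel, $U'$ is
independent of $(\tilde U,\tilde Y)$, and $Y$ is a function of
$(\tilde Y,U')$. Also $E[\tilde U[f]\mid U]=U[f\tilde S/S]$. Therefore
\[
\|\Pi U[f\tilde S/S]\|=\|E[\tilde U[f]\mid Y]\|
\le\|E[\tilde U[f]\mid\tilde Y]\|
\]
for every $f$, which by Equation~(\ref{eqn:m}) means
$m\le\tilde m\,S/\tilde S$. The ratio $S/\tilde S$ is bounded near the
origin, and $S$ is integrable away from it. Summing
Equation~(\ref{eqn:goal}) over dyadic intervals gives
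$\int mS<\infty$, and $F(T)\le\frac2\pi\int mS$.
\end{proof}

\section{Bounds on the Recoverable Phase}\label{sec:bounds}
In this section we prove the three parts of Theorem~\ref{thm:main} in
order.

\subsection{Lower Bound for $\kappa<1$}
We use a quadratic statistic of the output, of the kind introduced by
Aru and Junnila~\cite{AJ}. Its kernel is chosen with the help of the
following eigenvalue identity, which is proved in the appendix. Put
\[
k(a,b;s,t)=\log\frac{|t-a|\,|b-s|}{|b-t|\,|s-a|}.
\]

\begin{lemma}\label{lemma:eigen}
Let $0<\kappa<1$, $\varphi_0(y)=\sinh\kappa y$ and
$\varphi_1(y)=\kappa y$. For $j=0,1$ and $a<b$,
\begin{align}
\iint_{\R^2}\frac{|\varphi_j(k(a,b;s,t))|}{|t-s|^{3/2}}\,ds\,dt
&\le C\sqrt{b-a},\label{eqn:abs}\\
\iint_{\R^2}\varphi_j(k(a,b;s,t))\,\frac{e^{it}-e^{is}}{(t-s)^2}
\,ds\,dt&=\lambda_j\,(e^{ib}-e^{ia}),\label{eqn:eigen}
\end{align}
where $\lambda_0=2\pi(\pi\kappa+\sin\pi\kappa)/(1+\cos\pi\kappa)$ and
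$\lambda_1=2\pi^2\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $w$ be a bounded real function with compact support in $\{s<t\}$.
For a large integer $r$ define the iterated It\^o integral
\[
G=\frac1{\rho r^2}\,\mathrm{Im}\iint w\Big(\frac sr,\frac tr\Big)
e^{V(t-s)/2}\,\overline{dY(s)}\,dY(t).
\]
Then $G=G_0+G_W$, where $G_W$ collects the terms containing $dW$ and
\[
G_0=\iint w(s,t)\,e^{V(rt-rs)/2}\sin\big(U(rt)-U(rs)\big)\,ds\,dt .
\]
We have $E[X(s)\overline{X(s')}]=e^{-V(s-s')/2}\le C|s-s'|^{-\kappa}$.
The It\^o isometry then gives
$\|G_W\|^2\le C(r^{\kappa-1}/\rho+r^{2\kappa-2}/\rho^2)=o(1)$. Moreover
$G_W$ is orthogonal to every function of $U$, and to $\tau_xG_W$ for
$|x|>Cr$. So $S_G=S_{G_0}+o(r)$ uniformly in the frequency.

For centered jointly Gaussian $A$ and $A'$ one has
$E[A'\sin A]=e^{-EA^2/2}E[AA']$ and
$E[\sin A\sin A']=e^{-(EA^2+EA'^2)/2}\sinh E[AA']$. The projection of
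$G$ on $\mathcal H$ is thus $G_1=\iint w(s,t)(U(rt)-U(rs))\,ds\,dt$,
and for $j=0,1$,
\begin{equation}
E[G_j\,\tau_{rx}G_j]=\int_{\R^4}w(a,b)\,w(s-x,t-x)\,\varphi_j(k_r)
\,da\,db\,ds\,dt,
\label{eqn:auto}
\end{equation}
where
\[
2\kappa k_r=V(rt-ra)+V(rb-rs)-V(rb-rt)-V(rs-ra).
\]
Almost everywhere $k_r\to k(a,b;s,t)$. For bounded $x$, the estimate
$V(t)=2\kappa\log(1+|t|)+O(1)$ gives
\[
|\varphi_j(k_r)|\le C(|b-t||s-a|)^{-\kappa}+C(|t-a||b-s|)^{-\kappa},
\]
which is locally integrable because $\kappa<1$. For large $|x|$, the
formula $V'(t)=2\kappa\sum_{n>t}n^{-2}$, $t>0$, gives
$|k_r|\le C/x^2$. Hence Equation~(\ref{eqn:auto}) converges in
$L^1(dx)$ to the same expression with $k$ in place of $k_r$. It follows
that $r^{-1}S_{G_j}(\xi/r)$ converges, uniformly in $\xi$, to a
continuous even function $\sigma_j(\xi)$. Apply Lemma~\ref{lemma:coh}
at the frequency $\omega>0$ with $r=\lfloor1/\omega\rfloor$. Provided
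$\sigma_0(1)>0$, we get
\begin{equation}
\operatorname*{ess\,lim\,inf}_{\omega\to0}m(\omega)\ge
\sigma_1(1)/\sigma_0(1).
\label{eqn:ratio}
\end{equation}

Now take $w(s,t)=p(\frac{s+t}2)\,q(t-s)$, with $p=1_{[0,1]}$ and
$q(y)=y^{-2}\sin(y/2)\,1_{[1/M,M]}(y)$. Then
\[
\frac{\sigma_j(1)}{|\hat p(1)|^2}=\int_0^\infty q(y)\iint_{s<t}
\varphi_j\big(k(-\tfrac y2,\tfrac y2;s,t)\big)\,
e^{i(s+t)/2}q(t-s)\,ds\,dt\,dy .
\]
We have $|q(y)|\le y^{-3/2}$ and
$\int_0^\infty|\sin(y/2)|\,y^{-3/2}dy<\infty$, so
Equation~(\ref{eqn:abs}) lets us send $M\to\infty$ under the integrals.
Since $e^{i(s+t)/2}\sin\frac{t-s}2=(e^{it}-e^{is})/2i$,
Equation~(\ref{eqn:eigen}) evaluates the limiting inner integral as
$\frac12\lambda_j\sin(y/2)$. Thus $\sigma_0(1)>0$ for large $M$, and
the ratio in Equation~(\ref{eqn:ratio}) tends to
$\lambda_1/\lambda_0=m_*(\kappa)$.

For each $\epsilon>0$ we therefore have $m\ge m_*-\epsilon$ almost
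everywhere near the origin. By Equation~(\ref{eqn:m}),
$F(T)\ge(m_*-\epsilon)V(T)-C_\epsilon$, and $V(T)\to\infty$.
\end{proof}

\subsection{Upper Bound for $\kappa>1$ at Low SNR}
The idea is to treat the logarithm of the distance from a point as the
time of a hidden Markov chain. If the filter for this chain forgets
quickly, the output in an annulus says little about the field on its
rims. If the output says little, the filter forgets quickly. For
$\kappa>1$ these two implications close into an induction.

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and recall that
$H^2(\mu,\nu)\le D(\mu\|\nu)$. That a small Hellinger diameter makes a
channel contractive is known~\cite{OP}. The next lemma, proved in the
appendix, allows the diameter to be small only on a set of good states.

\begin{lemma}\label{lemma:hmm}
Let $A$ be a random variable with $|A|\le1$, and let
$(Y_j,\Sigma_j)$, $0\le j\le n$, take values in standard Borel spaces.
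Suppose that for $j\ge1$ the law of $(Y_j,\Sigma_j)$, given $A$ and all
earlier pairs, is $K_j(\Sigma_{j-1})$. Let $\Gamma_j$ be measurable
sets with $H^2(K_j(s),K_j(s'))\le\eta\le1/2$ for $s,s'\in\Gamma_j$, and
let $M$ be the number of $j\in\{1,\dots,n\}$ with
$\Sigma_{j-1}\notin\Gamma_j$. Then, for
$\mathcal Y=\sigma(Y_0,\dots,Y_n)$ and $0<\epsilon<1/2$,
\[
\|E[A\mid\mathcal Y,\Sigma_n]-E[A\mid\mathcal Y]\|^2\le
2\cdot9^n(2\eta)^{(1-2\epsilon)n}+16\Pr(M>\epsilon n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We work in the simplified channel, with $1<\tk<\min(\kappa,2)$. Fix $p$
and $\epsilon>0$ with $1<p<(1-2\epsilon)\tk$. A large number $R$, and
then $\rho_0$, will be chosen below.

\medskip\noindent\emph{Step 1: a Markov field.}
Let $h$ be the free boundary Gaussian free field in the upper half
plane, scaled so that its boundary covariance is $-\tk\log|s-t|$;
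see~\cite{BP}. It is defined up to a constant. We add an independent
uniform constant and regard $h$ as defined up to one additive multiple
of $2\pi$. Its law is then invariant under real translations and under
dilations. By Equation~(\ref{eqn:Stilde}), the simplified channel has
$X(t)=\exp(i(\chi*h)(t))$. In polar coordinates,
\[
h(e^{u+i\vartheta})=\xi_0(u)+\sum_{l\ge1}\sqrt{\tk/l}\;\xi_l(u)
\cos l\vartheta ,
\]
as one sees by expanding the covariance
$-\frac{\tk}{2}\log|z-z'||z-\bar z'|$. Here $\xi_0$ is a stationary
Brownian motion on $\R/2\pi\mathbb Z$ with variance $\tk$ per unit of
$u$, each $\xi_l$ with $l\ge1$ is a stationary Ornstein--Uhlenbeck
process with covariance $e^{-l|u-u'|}$, and all are independent. Thus
$\xi=(\xi_l)_{l\ge0}$ is a stationary Markov process. Let
$\mathcal O_r=\sigma(\xi(u):u\ge\log r)$, the field outside radius $r$.

\medskip\noindent\emph{Step 2: an information bound.}
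Write $Y_D$ for the output on a Borel set $D$. Put $r_0=4\Delta$. Let
$v(r)=1$ for $r<r_0$, and otherwise
\[
v(r)=\sup_{\rho\le\rho_0}\ \sup_{D\subset[-r,r]}
\|E[X(0)\mid Y_D,\mathcal O_{r-\Delta}]-E[X(0)\mid Y_D]\|^2\le1 .
\]
The output outside $[-r,r]$ is a function of $\mathcal O_{r-\Delta}$
and of the noise outside $[-r,r]$, and that noise is independent of
$h$ and of the output inside. So let $D$ be any bounded set and $\Psi$
any $\mathcal O_{r-\Delta}$ measurable variable. The two
$\sigma$-fields $\sigma(Y_D)\subset\sigma(Y_D,\Psi)$ contain
$\sigma(Y_{D\cap[-r,r]})$, and are contained in its join with
$\mathcal O_{r-\Delta}$ and the outside noise. Orthogonality of
martingale increments gives
\begin{equation}
\|E[X(0)\mid Y_D,\Psi]-E[X(0)\mid Y_D]\|^2\le v(r).
\label{eqn:local}
\end{equation}
In particular $v$ is nonincreasing.

The theorem of Guo, Shamai and Verd\'u~\cite{GSV} states that, for an
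input of finite mean energy,
$\frac{d}{d\rho}I(X;Y_D)=\int_D\|X(t)-E[X(t)\mid Y_D]\|^2dt$. For a
function $\Psi$ of $h$ we have
$I(\Psi;Y_D)=I(X;Y_D)-I(X;Y_D\mid\Psi)$. Applying the theorem to both
terms, $I(\Psi;Y_D)$ is the integral of
$\|E[X(t)\mid Y_D,\Psi]-E[X(t)\mid Y_D]\|^2$ over $t\in D$ and over all
SNRs up to $\rho$. Suppose that $\Psi$ is determined by the restriction
of $h$ to a closed set $\mathcal K$. Translating
Equation~(\ref{eqn:local}) to each $t$, we get for $\rho\le\rho_0$
\begin{equation}
I(\Psi;Y_D)\le\rho_0\int_Dv\big(\mathrm{dist}(t,\mathcal K)\big)\,dt .
\label{eqn:info}
\end{equation}

\medskip\noindent\emph{Step 3: the induction.}
Put $r_j=r_0R^j$. We claim that
\begin{equation}
v(r_n)\le18R^{-pn}\qquad(n\ge0).
\label{eqn:claim}
\end{equation}
This holds for $n=0$. Assume it for all smaller indices than $n$, and
fix $\rho\le\rho_0$ and $D\subset[-r_n,r_n]$. Let $\Sigma_j$ be the
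path of $\xi$ over $r_j-\Delta\le e^u\le r_j+\Delta$. Let $Y_0$ be the
output on $D\cap[-r_0,r_0]$, and $Y_j$ the output on
$D\cap\{r_{j-1}<|t|\le r_j\}$. By the Markov property of $\xi$, these
variables and $A=X(0)$ have the structure required in
Lemma~\ref{lemma:hmm}, and the left side in that lemma is the quantity
whose supremum is $v(r_n)$.

Apply Equation~(\ref{eqn:info}) with $\mathcal K$ the union of the two
half annuli that carry $\Sigma_{j-1}$ and $\Sigma_j$. For
$1\le j\le n$,
\begin{align}
I(\Sigma_{j-1},\Sigma_j;Y_j)
&\le4\rho_0\Big(\Delta+\int_0^{r_n}v\Big)\nonumber\\
&\le4\rho_0\Big(\Delta+r_0+18\sum_{i\ge0}r_{i+1}R^{-pi}\Big)
=C_R\,\rho_0 .
\label{eqn:small}
\end{align}
The series converges because $p>1$, so $C_R$ does not depend on $n$,
$D$ or $\rho_0$. This is the step that needs $\kappa>1$.

Let $\mu_j$ and $\pi_j$ be the laws of $Y_j$ and $\Sigma_j$, and let
$P_j(s)$ be the law of $\Sigma_j$ given $\Sigma_{j-1}=s$. The left side
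of Equation~(\ref{eqn:small}) is the mean, over $s=\Sigma_{j-1}$, of
$D(K_j(s)\|\mu_j\otimes P_j(s))$. Consecutive paths are separated by at
least $\log(R/2)$ in $u$, and $D(P_j(s)\|\pi_j)$ equals the divergence
between the laws of the first point of $\Sigma_j$. Let $s_l$ be the
last value of $\xi_l$ on the path $s$. The Fourier series of the heat
kernel on the circle and the formula for the divergence of two
Gaussians give, for large $R$,
\[
D(P_j(s)\|\pi_j)\le CR^{-\tk}+\sum_{l\ge1}(2/R)^{2l}(1+s_l^2).
\]
Let $\Gamma_j$ be the set of $s$ for which both
\[
D(K_j(s)\|\mu_j\otimes P_j(s))\le R^{-\tk}
\quad\text{and}\quad
\sum_{l\ge1}(2/R)^{2l}s_l^2\le R^{-\tk}.
\]
On $\Gamma_j$ we have $H(K_j(s),\mu_j\otimes\pi_j)\le CR^{-\tk/2}$. So
Lemma~\ref{lemma:hmm} applies with $\eta=CR^{-\tk}$, where $C$ does not
depend on $R$. By Markov's inequality, and because
$\sum_l4^{-l}s_l^2$ has an exponential moment,
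\[
\Pr(\Sigma_{j-1}\notin\Gamma_j)\le
q:=C_R\,\rho_0R^{\tk}+C\exp(-cR^{2-\tk}),
\]
with $C$ and $c$ again independent of $R$.

Nelson's theorem~\cite{Janson} states that a Gaussian transition
operator whose correlations are at most $1/\sqrt3$ has norm $1$ from
$L^2$ to $L^4$. For large $R$, the transition density of $\xi_0$ across
a gap is at most $2$ relative to the uniform law. Hence
$\|E[f(\Sigma_j)\mid\Sigma_i]\|_4\le2\|f(\Sigma_j)\|$ for $i<j$. By
H\"older's inequality, this conditional expectation followed by
multiplication by the indicator of a set of probability at most $q$ has
norm at most $2q^{1/4}$ on $L^2$. Iterating, the probability that
$\Sigma_{j-1}\notin\Gamma_j$ for all $j$ in a given set $J$ is at most
$(2q^{1/4})^{|J|}$. When $2q^{1/4}\le1$ this gives
$\Pr(M>\epsilon n)\le2^n(2q^{1/4})^{\epsilon n}$.

Since $p<(1-2\epsilon)\tk$ and $\tk<2$, we can choose $R$ large, and
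then $\rho_0$ small, so that
\[
9(2\eta)^{1-2\epsilon}\le R^{-p}\quad\text{and}\quad
2(2q^{1/4})^\epsilon\le R^{-p}.
\]
Neither choice depends on $n$. Lemma~\ref{lemma:hmm} now gives
Equation~(\ref{eqn:claim}) for $n$. Consequently
$v(r)\le C(1+r)^{-p}$ for all $r$.

\medskip\noindent\emph{Step 4: the low frequencies.}
Let $Z$ be the difference of the averages of $h$ over the circles of
radius $r$ centered at $2ir$ and $4ir$. It is a centered Gaussian whose
variance does not depend on $r$. Both circles are at distance at least
$(r+|t|)/4$ from $t\in\R$, so Equation~(\ref{eqn:info}) gives
$I(Z;Y_D)\le Cr^{1-p}$ for every bounded $D$. As $Z$ is Gaussian,
\[
I(Z;Y_D)\ge-\frac12\log\Big(1-\frac{\|E[Z\mid Y_D]\|^2}{\|Z\|^2}\Big)
\ge\frac{\|E[Z\mid Y_D]\|^2}{2\|Z\|^2}.
\]
Letting $D\uparrow\R$ gives $\|\Pi Z\|^2\le Cr^{1-p}$. The field $h$ is
the harmonic extension of its boundary values plus an independent
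centered field with zero boundary values~\cite{BP}. Therefore
$E[Z\mid\tilde U]=\tilde U[f]$ with
$f\hat\chi=e^{-2r|\omega|}-e^{-4r|\omega|}$, and
Equation~(\ref{eqn:m}) yields
\[
\int\tilde m(\omega)\big(e^{-2r|\omega|}-e^{-4r|\omega|}\big)^2
\frac{d\omega}{|\omega|}\le Cr^{1-p}.
\]
Restricting to $[1/r,2/r]$ proves Equation~(\ref{eqn:goal}) with
$\delta=p-1$, and Lemma~\ref{lemma:compare} completes the proof.
\end{proof}

\subsection{Upper Bound for $\kappa>2$ at Every SNR}
Here there is no small parameter, and we use an exact symmetry instead.
Adding $\pi$ to the phase on an interval has the same effect on $X$ as
subtracting $\pi$. We continue this identity analytically until one
side has only positive frequencies and the other only negative ones.
Both sides must then be nearly constant. Exponentials of the positive
frequency part of a log-correlated field are known as holomorphic
multiplicative chaos~\cite{NPS}.

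We need the following facts~\cite{Janson}. For $Z\in\mathcal H$ let
$\mathcal E(Z)=\exp(Z-\frac12EZ^2)$. Its component in the $n$th Wiener
chaos is the Wick power ${:}Z^n{:}/n!$, of squared norm
$\|Z\|^{2n}/n!$, and
$E[\mathcal E(Z)\overline{\mathcal E(Z')}]=\exp E[Z\overline{Z'}]$. If
$Z$ is real, weighting the probability by $\mathcal E(Z)$ adds to the
phase at time $t$ its covariance with $Z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We work in the simplified channel, with $2<\tk<\kappa$. Constants may
depend on $\rho$. Let $\ell>4\Delta$, $a\in[\ell,2\ell]$ and
$b\in[3\ell,4\ell]$. The function $g_{ab}=\pi1_{[a,b]}*\chi*\chi$
vanishes at the origin, and takes only the values $0$ and $\pi$ outside
\[
J_{ab}=[a-2\Delta,a+2\Delta]\cup[b-2\Delta,b+2\Delta].
\]
The variable $Z_{ab}=\tilde U[\,\overline{\hat g_{ab}}/\tilde S\,]$ is
real and satisfies $E[Z_{ab}\tilde U(t)]=g_{ab}(t)$. Put
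\[
\psi(x)=\int_0^\infty\hat\chi(\omega)^2(1-\cos\omega x)
\frac{d\omega}\omega=\log(1+|x|)+O(1).
\]
Equation~(\ref{eqn:Stilde}) gives
$\tk\,E[Z_{ab}Z_{a'b'}]=\psi(a-b')+\psi(b-a')-\psi(a-a')-\psi(b-b')$.
Let $Z^+_{ab}$ and $Z^-_{ab}=\overline{Z^+_{ab}}$ be the positive and
negative frequency parts of $Z_{ab}$. Then
\begin{equation}
\Big|E\Big[\mathcal E(\pm2Z^\pm_{ab})
\overline{\mathcal E(\pm2Z^\pm_{a'b'})}\Big]\Big|
=e^{2E[Z_{ab}Z_{a'b'}]}
\le C\Big(\frac{\ell}{1+|a-a'|}\,\frac{\ell}{1+|b-b'|}\Big)^{2/\tk}.
\label{eqn:hol}
\end{equation}

The noise $dW^\circ=\overline X\,dW$ is white and independent of
$(\Theta,\tilde U)$. Weighting the probability by
\[
\Lambda_{ab}=\exp\Big(-2\sqrt\rho\,\mathrm{Re}\int_{J_{ab}}dW^\circ
-\rho|J_{ab}|\Big)
\]
removes the pilot from the output on $J_{ab}$. Outside $J_{ab}$ we have
$e^{ig_{ab}}=e^{-ig_{ab}}$. So for every real $Z'\in\mathcal H$, the
two weights $\mathcal E(Z'\pm Z_{ab})\Lambda_{ab}$ give the output the
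same law. In other words, they have the same image under $\Pi$. Take
$Z'=z\,\mathrm{Im}Z^+_{ab}$ with $z$ real. Both images extend to entire
$L^2$ valued functions of $z$, so they also agree at $z=2i$, where
$Z'=Z^+_{ab}-Z^-_{ab}$. This gives
\begin{equation}
\Pi\big[\mathcal E(2Z^+_{ab})\Lambda_{ab}\big]
=\Pi\big[\mathcal E(-2Z^-_{ab})\Lambda_{ab}\big].
\label{eqn:WH}
\end{equation}

Let $\Xi^\pm$ be the average of $\mathcal E(\pm2Z^\pm_{ab})$ over $a$
and $b$, and let $\mathcal N^\pm$ be the average of
$\mathcal E(\pm2Z^\pm_{ab})(\Lambda_{ab}-1)$. Averaging
Equation~(\ref{eqn:WH}),
\begin{equation}
\Pi\,\Xi^+=\Pi\,\Xi^-+\Pi(\mathcal N^--\mathcal N^+).
\label{eqn:WH2}
\end{equation}
The covariance of $\Lambda_{ab}$ and $\Lambda_{a'b'}$ is bounded, and
it vanishes unless $|a-a'|\le4\Delta$ or $|b-b'|\le4\Delta$. Because
$2/\tk<1$, Equation~(\ref{eqn:hol}) gives
$\|\mathcal N^\pm\|^2\le C\ell^{2/\tk-1}$. Also $\mathcal N^\pm$ is
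orthogonal to $\tau_x\mathcal N^\pm$ for $|x|>4\ell$, so its spectral
density is at most $C\ell^{2/\tk}$.

Let $I=[\omega,2\omega]$, where $\omega>0$ and $\omega\ell$ is small,
and apply $Q_I$ to Equation~(\ref{eqn:WH2}). We have just seen that
$\|Q_I\mathcal N^\pm\|^2\le C\omega\ell^{2/\tk}$. On the $n$th Wiener
chaos, $\tau_x$ multiplies the kernel by
$e^{i(\omega_1+\dots+\omega_n)x}$. In $\Xi^-$ all the $\omega_i$ are
negative, so $Q_I\Xi^-=0$. In $\Xi^+$ they are all positive, so only
$\omega_i\le2\omega$ contribute to $Q_I\Xi^+$. Since
$\|Q_{(0,2\omega]}Z_{ab}\|^2\le C(\omega\ell)^2$, the terms of
$Q_I\Xi^+$ of order two and higher have total squared norm at most
$C(\omega\ell)^4$.

The first order term of $Q_I\Xi^+$ is
$2\tilde U[\,1_I\overline{\hat g}/\tilde S\,]$, where $g$ is the
average of the $g_{ab}$. This function is nonnegative, is supported in
$[0,5\ell]$ and has integral $2\pi\ell$, so $|\hat g|\ge c\ell$ on $I$.
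By Equation~(\ref{eqn:m}), the image of the first order term under
$\Pi$ has squared norm at least $c\,\omega\ell^2\int_I\tilde m$.
Collecting these estimates,
\[
\frac1\omega\int_\omega^{2\omega}\tilde m\le
C(\omega\ell)^2+C\,\frac{\ell^{2/\tk-1}}{\omega\ell}.
\]
Take $\ell=\omega^{\epsilon-1}$, with $\epsilon>0$ so small that
$(1-\epsilon)(1-2/\tk)>\epsilon$. Then Equation~(\ref{eqn:goal}) holds,
and Lemma~\ref{lemma:compare} completes the proof.
\end{proof}

For a sense of scale, take the fiber of~\cite{Kakavand}, with
$\beta_2=20\,\mathrm{ps^2/km}$, $\gamma=1.2\,(\mathrm{W\,km})^{-1}$,
$\delta\nu=50$~GHz and $L=50$~km. Equation~(\ref{eqn:UN}) gives
$\kappa=1$ at $P\approx23$~mW and $\kappa=2$ at $P\approx33$~mW. At
$P\approx16.5$~mW we have $\kappa=1/2$, and the asymptotic recoverable
fraction is at least $\pi/(\pi+2)\approx0.61$, however weak the pilot.
These figures refer to the limit $N\to\infty$. For finite $N$ the
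variance grows logarithmically only while $T$ is small compared with
$N$.

\section{Conclusion}
In the lumped Gaussian XPM model with infinitely many channels, the
accumulated phase has a logarithmically growing variance. For
$\kappa<1$ every pilot recovers an asymptotic fraction of at least
$m_*(\kappa)$ of it. For $\kappa>1$ a sufficiently weak pilot recovers
only a bounded amount, and for $\kappa>2$ so does every pilot.

We have not settled the case $\kappa=1$ or found the exact fraction for
$\kappa<1$, and our $\rho_0(\kappa)$ is not explicit. The main question
left open is whether $\rho_0(\kappa)$ can be taken arbitrarily large
for $1<\kappa\le2$. It would also be of interest to treat the
distributed model, in which dispersion acts between the phase
rotations.

\section{Appendix}
\textbf{Proof of Lemma~\ref{lemma:eigen}.}
Put $y=(s-a)/(b-s)$ and $uy=(t-a)/(b-t)$. Then $k=\log|u|$ and
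\[
\frac{ds\,dt}{(t-s)^2}=\frac{du\,dy}{(1-u)^2|y|},\qquad
t-s=\frac{(b-a)(u-1)y}{(1+y)(1+uy)}.
\]
Exchanging $s$ and $t$ inverts $u$, so the integral in
Equation~(\ref{eqn:abs}) equals
\[
2\sqrt{b-a}\int_{-1}^1\frac{|\varphi_j(\log|u|)|}{|1-u|^{3/2}}
\int_\R\frac{dy}{|y(1+y)(1+uy)|^{1/2}}\,du .
\]
The inner integral is bounded apart from logarithmic singularities at
$u=0$ and $u=1$, and $|\varphi_j(\log|u|)|\le C|u|^{-\kappa}|1-u|$.
This proves Equation~(\ref{eqn:abs}).

Since $|e^{it}-e^{is}|\le2|t-s|^{1/2}$, we may use Fubini's theorem in
Equation~(\ref{eqn:eigen}). Write $\Phi(y)=e^{is}$. This function is
bounded, with limits $e^{ia}$ at $0$ and $e^{ib}$ at $\pm\infty$.
Truncating the integral symmetrically at $0$ and at $\infty$ gives
Frullani's formula
\[
\int_\R\big(\Phi(uy)-\Phi(y)\big)\frac{dy}{|y|}
=2\log|u|\,(e^{ib}-e^{ia}).
\]
Thus Equation~(\ref{eqn:eigen}) holds with
$\lambda_j=2\int_\R\varphi_j(\log|u|)\log|u|\,(1-u)^{-2}du$. Splitting
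into $u>0$ and $u<0$ gives two classical integrals,
\[
\int_\R\frac{\cosh(\kappa\log|u|)-1}{(1-u)^2}\,du
=(1-\pi\kappa\cot\pi\kappa)
+\Big(\frac{\pi\kappa}{\sin\pi\kappa}-1\Big)
=\pi\kappa\tan\frac{\pi\kappa}2 .
\]
Twice the derivative in $\kappa$ is $\lambda_0$, and the term of
$\lambda_0$ that is linear in $\kappa$ is $\lambda_1$. \qed

\bigskip\noindent
\textbf{Proof of Lemma~\ref{lemma:hmm}.}
We begin with a single step. For $s,s'\in\Gamma_j$ and any function
$f$, the Cauchy--Schwarz inequality gives
\[
|K_jf(s)-K_jf(s')|^2\le2\eta\,\big(K_j|f|^2(s)+K_j|f|^2(s')\big).
\]
Let $\Sigma$ have any law on $\Gamma_j$, and let $Z$ have conditional
law $K_j(\Sigma)$. Averaging over two independent copies of $\Sigma$
gives $\mathrm{Var}\,K_jf(\Sigma)\le2\eta\,\|f(Z)\|^2$. By duality,
\begin{equation}
\mathrm{Var}\,E[g(\Sigma)\mid Z]\le2\eta\,\mathrm{Var}\,g(\Sigma)
\label{eqn:step}
\end{equation}
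for every square integrable $g$.

Fix $J\subset\{1,\dots,n\}$. Let $\mathcal G_j$ be generated by
$Y_0,\dots,Y_j$ and the events $\{\Sigma_{i-1}\in\Gamma_i\}$ with
$i\in J$ and $i\le j$. Let $\Omega_j$ be the intersection of these
events, and
\[
w_j=E\Big[1_{\Omega_j}
\big|E[A\mid\mathcal G_j,\Sigma_j]-E[A\mid\mathcal G_j]\big|^2\Big],
\qquad w_0\le1 .
\]
Put $g=E[A\mid\mathcal G_{j-1},\Sigma_{j-1}]$. Let $\mathcal G'$ be
$\mathcal G_{j-1}$, enlarged by the event
$\{\Sigma_{j-1}\in\Gamma_j\}$ if $j\in J$, so that
$\Omega_j\in\mathcal G'$. By the Markov hypothesis,
$E[A\mid\mathcal G_j,\Sigma_j]=E[g\mid\mathcal G',Y_j,\Sigma_j]$. Let
$\theta_j=2\eta$ for $j\in J$, and $\theta_j=1$ otherwise. Then
\begin{align*}
w_j&\le E\Big[1_{\Omega_j}
\big|E[g\mid\mathcal G',Y_j,\Sigma_j]-E[g\mid\mathcal G']\big|^2\Big]\\
&\le\theta_j\,E\Big[1_{\Omega_j}\big|g-E[g\mid\mathcal G']\big|^2\Big]
\le\theta_j\,w_{j-1}.
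\end{align*}
The first and last inequalities hold because a conditional mean
minimizes the squared error. The middle one is
Equation~(\ref{eqn:step}), applied conditionally on $\mathcal G'$, when
$j\in J$, and Jensen's inequality otherwise. Hence
$w_n\le(2\eta)^{|J|}$. We write $\Omega_J$ for $\Omega_n$.

It remains to remove the conditioning on $\Omega_J$. Take a second copy
$(A',\Sigma'_0,\dots,\Sigma'_n)$ of the unobserved variables,
conditionally independent of the first given $\mathcal Y$. The variable
to be bounded is $E[A-A'\mid\mathcal Y,\Sigma_n]$. Let $e_j$ be the
indicator that both $\Sigma_{j-1}$ and $\Sigma'_{j-1}$ lie in
$\Gamma_j$, and let $\mathcal B$ be the event
$\sum_je_j\ge(1-2\epsilon)n$. Its complement has probability at most
$2\Pr(M>\epsilon n)$, and so contributes at most
$2(2\Pr(M>\epsilon n))^{1/2}$ to the norm. Expanding
\[
1_{\mathcal B}=\sum_{|I|\ge(1-2\epsilon)n}\ \prod_{j\in I}e_j
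\prod_{j\notin I}(1-e_j)
\]
gives at most $3^n$ terms $\pm\prod_{j\in J}e_j$, each with
$|J|\ge(1-2\epsilon)n$. For such a term,
\begin{multline*}
E\Big[(A-A')\prod_{j\in J}e_j\,\Big|\,\mathcal Y,\Sigma_n\Big]
=\Pr(\Omega_J\mid\mathcal Y)\,\Pr(\Omega_J\mid\mathcal Y,\Sigma_n)\\
\times\big(E[A\mid\mathcal Y,\Sigma_n,\Omega_J]
-E[A\mid\mathcal Y,\Omega_J]\big),
\end{multline*}
and the squared norm of the right side is at most $w_n$. Therefore
\[
\|E[A-A'\mid\mathcal Y,\Sigma_n]\|\le
3^n(2\eta)^{(1-2\epsilon)n/2}+2\big(2\Pr(M>\epsilon n)\big)^{1/2}.
\]
Squaring completes the proof. \qed

\end{document}
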